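# Between Gaussian Zeros and Ginibre: A Critical Point Process in the Noisy Tridiagonal β-Ensemble

Claude

*Autonomous unpublished manuscript*

## Abstract

The non-symmetric tridiagonal β-ensemble of Mezzadri and Taylor is badly conditioned, and its computed eigenvalues can repel more strongly than those of the complex Ginibre ensemble. We ask which local statistics it has after independent complex Gaussian noise of size $\sigma\to0$ is added to every entry. We answer this for fixed $\beta>0$, away from the origin and the edge, when $\sigma$ is not exponentially small in the matrix size $N$. In suitable units a transition takes place in the window $\sigma^{-2}=\log N+O(1)$. Weaker noise gives the zeros of the planar Gaussian analytic function, and stronger noise gives the Ginibre process. Inside the window the eigenvalues converge to a family of isometry-invariant point processes, independent of $\beta$, which joins these two continuously. Its members differ from both ends: the potential of the points in a disc of radius $L$ has Gaussian fluctuations of size $\sqrt{2\log\log L}$. The main tool is an exact variational formula for the mean log-determinant of an arbitrary matrix plus Ginibre noise.

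## 1 Introduction

A computer does not diagonalise the matrix it is given, but a nearby one. For the Hermitian tridiagonal β-ensemble [DE] this is harmless. For non-normal matrices it can change the whole spectrum [TE].

Mezzadri and Taylor [MT] introduced a complex non-symmetric analogue $\widetilde T$ of this ensemble. It was studied further in [AMPT] and in Päßler's thesis [P, Section 3.5], which reports condition numbers of order $10^{13}$ and an almost flat computed density. For $\beta=1/2$ and $\beta=2$ the nearest-neighbour (NN) spacing distribution is more sharply peaked than in the complex Ginibre ensemble. This was left unexplained, and it suggests our question: *which local statistics does $\widetilde T$ have when its entries are known only up to a small random error?*

Global densities of non-normal matrices with small noise have been studied extensively, see [BPZ, VZ]. Two local results are closest to ours. Nonnenmacher and Vogel [NV] found zeros of Gaussian analytic functions (GAF) for one-dimensional pseudodifferential operators with polynomially small noise. Maltsev and Osman [MO] found Ginibre statistics for matrices with a small Gaussian component. They assume a positive density of small singular values, which is absent here. Our main subject is the regime between these two behaviours. A different link between them is given in [KV], and a crossover from Ginibre to Poisson statistics was recently found in [Han].

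### 1.1 The Ensemble and the Results

We write $\widetilde T_N$ in the basis $e_0,\dots,e_{N-1}$, ordered in reverse compared with [P]. Its entries are independent:

- the diagonal entries have standard normal real and imaginary parts;
- the entry $(k-1,k)$ has modulus $\chi_{\beta k/2}$ and a uniform phase;
- the entry $(k,k-1)$ equals $1$.

Let $G$ be an independent Ginibre matrix with $\mathbb E|G_{jk}|^2=1$. For a base point $\zeta_N\in\mathbb C$ we define
$$X_N=\sqrt{2/\beta}\,\widetilde T_N+\sigma_NG,\qquad \Xi^{(N)}=\sum_{x\in\operatorname{spec}X_N}\delta_{x-\zeta_N},\qquad t_N=\sigma_N^{-2}-\log(N-|\zeta_N|^2).$$
We also need the truncated annihilation operator, $\mathsf a_Ne_k=\sqrt k\,e_{k-1}$.

**Theorem 1.1.** *There are point processes $\Xi_t$, $t\in[-\infty,\infty]$, with the following properties.*

1. *Fix $\beta>0$ and let $|\zeta_N|^2/N$ stay in a compact subset of $(0,1)$. If $\sigma_N\to0$, $\log\sigma_N=o(N)$ and $t_N\to t$, then $\Xi^{(N)}\to\Xi_t$ in distribution.*
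2. *$\Xi_{+\infty}$ is the zero set of the GAF $\sum_kg_kz^k/\sqrt{k!}$, with independent standard complex normal $g_k$. The process $\Xi_{-\infty}$ is the infinite Ginibre process.*
3. *Each $\Xi_t$ is invariant under the isometries of $\mathbb C$ and has density $1/\pi$. Its law is continuous in $t\in[-\infty,\infty]$.*
4. *For finite $t$, the eigenvalues of $\mathsf a_N+(t+\log N)^{-1/2}G$ also converge to $\Xi_t$.*

To tell these processes apart we use the potential at the centre of a grounded disc,
$$J_L=\sum_{x\in\Xi_t,\ |x|<L}\log\frac{L^2}{|x|^2},\qquad \mathbb EJ_L=L^2 .$$
For the GAF, $J_L$ has bounded variance by Jensen's formula. For the Ginibre process the $|x|^2$ are distributed as independent Gamma variables [HKPV], so $J_L$ fluctuates on the scale $\sqrt{\log L}$.

**Theorem 1.2.** *For every finite $t$, $(J_L-L^2)/\sqrt{2\log\log L}$ converges in distribution to a standard normal variable as $L\to\infty$. In particular, $\Xi_t$ is neither the GAF zero process nor the Ginibre process.*

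**Remark 1.3.** Noise of the size of machine precision corresponds to $t=+\infty$. The normalised pair correlation of GAF zeros starts as $|z|^2/2$ [Hy], compared with $|z|^2$ for Ginibre. This offers an explanation of the flat density and of the excess repulsion in [P, Section 3.5.5]. Gaussian noise is only a model for rounding errors, however, and our limit does not account for the $\beta$-dependence seen there at $N=5000$.

**Remark 1.4.** A window of the same form is known from two-dimensional directed polymers [CSZ]. We do not use that theory.

### 1.2 Structure of the Paper

In Section 2 we derive exact formulas for an arbitrary matrix plus Ginibre noise. Section 3 describes the singular values of the unperturbed matrix. In Section 4 we construct $\Xi_t$ for $t>-\infty$, and in Section 5 we prove Theorem 1.2. Section 6 treats $t=-\infty$ and completes the proof of Theorem 1.1. We close with open problems in Section 7.

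Throughout, $\lambda=\sigma^{-2}$. We write $\Delta$ for the Vandermonde determinant, $\psi$ for the digamma function, $\gamma=-\psi(1)$, and $\|\cdot\|_p$ for Schatten norms. For a square matrix $B$, let $s_0\le s_1\le\dots$ be the eigenvalues of $B^\dagger B$. With $y=\eta^2$ we set
$$R=(B^\dagger B+y)^{-1},\qquad \widetilde R=(BB^\dagger+y)^{-1},\qquad p_B(y)=\det(B^\dagger B+y),$$
$$\mathcal G_B(\eta)=\begin{pmatrix}\eta&-B\\B^\dagger&\eta\end{pmatrix}^{-1}=\begin{pmatrix}\eta\widetilde R&BR\\-RB^\dagger&\eta R\end{pmatrix}.$$
The last matrix is normal, with $\mathcal G^\dagger\mathcal G=\operatorname{diag}(\widetilde R,R)$. If $\|B'-B\|\le C$ and $\eta\ge1$, the resolvent identity gives
$$\mathcal G_{B'}(\eta)=O(1)\,\mathcal G_B(1)=\mathcal G_B(1)\,O(1),\tag{1.1}$$
where $O(1)$ stands for a matrix of bounded norm.

## 2 Exact Expectation Values at Finite Matrix Size

Let $B$ be any $n\times n$ matrix and $X=B+\sigma G$. With independent standard exponential variables $E_j$ we define
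$$S(y)=\sum_j\frac{E_j}{s_j+y},\qquad \mathcal D(\mu)=e^{\mu/\lambda}\det(\lambda^2X^\dagger X+\mu),\qquad \Phi(B)=\mathbb E\log|\det X|^2 .$$

**Theorem 2.1.** *(a) For distinct $\nu_1,\dots,\nu_m>0$ and distinct complex $\mu_1,\dots,\mu_m$ with $|\mu_i|<\min_j\nu_j$,*
$$\mathbb E\prod_i\frac{\mathcal D(\mu_i)}{\mathcal D(\nu_i)}=\frac{\det[K(\mu_i,\nu_j)]}{\det[(\nu_j-\mu_i)^{-1}]},$$
*where*
$$K(\mu,\nu)=\int_0^\infty\frac{dq}q\int_0^\infty dy\;e^{-\nu/q-qy}I_0(2\sqrt{\mu y})\;\mathbb P\big(\lambda-S(y)\ge q\big).\tag{2.1}$$
*(b) For $a\ge0$ and a standard complex normal $g$, $\ \mathbb E\det(X^\dagger X+a)=\mathbb E\,p_B(|\sqrt a+\sigma g|^2)$.*

*(c) The mean log-determinant is*
$$\Phi(B)=\mathbb E\max_{y\ge0}\Big\{\sum_jE_j\log(s_j+y)-\lambda y\Big\}.\tag{2.2}$$

**Remark 2.2.** The determinantal structure in (a) is a known feature of polynomial ensembles [ASW], and other integral representations appear in [GG]. Replacing each $E_j$ by $1$ in (2.2) gives the familiar large-$n$ potential, cf. [BCC]. We have not seen the exact version (2.2) elsewhere. In the critical window the randomness of the $E_j$ survives the limit.

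*Proof.* By continuity we may take the $s_j$ distinct. Let $\varpi(s,\cdot)$ be the density of $|\sqrt s+\sigma g|^2$. By [KO], the eigenvalues $x_k$ of $X^\dagger X$ have the joint density
$$\frac1{n!}\frac{\Delta(x)}{\Delta(s)}\det[\varpi(s_j,x_k)].$$
Put $\mathcal Pf(s)=\int\varpi(s,x)f(x)\,dx$. On polynomials, $\mathcal P=\exp(\sigma^2(x\partial_x^2+\partial_x))$, which preserves leading terms. The exponent changes sign under $x\to-x$. Hence
$$(\mathcal P^{-1}f)(-a)=\lambda\int_0^\infty e^{-\lambda(a+y)}I_0(2\lambda\sqrt{ay})f(-y)\,dy.\tag{2.3}$$

Let $l_j$ be the Lagrange polynomials for the nodes $s_j$, and let $\hat l_j=\mathcal P^{-1}l_j$. The Cauchy–Vandermonde identity reads
$$\det\begin{pmatrix}(b_j-a_i)^{-1}&\hat l_j(-a_i)\\(b_j+x_i)^{-1}&\hat l_j(x_i)\end{pmatrix}=\det\Big[\frac1{b_j-a_i}\Big]\frac{\Delta(x)}{\Delta(s)}\prod_{i,k}\frac{x_k+a_i}{x_k+b_i}.$$
We integrate this against $\det[\varpi(s_j,x_k)]/n!$. This applies $\mathcal P$ to the lower rows and turns the lower right block into the identity. The Schur complement has entries
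$$\frac1{b_j-a_i}-\sum_k\hat l_k(-a_i)\,\mathcal P\big[(b_j+\cdot)^{-1}\big](s_k).$$
To evaluate the sum we use
$$\mathcal P\big[(b+\cdot)^{-1}\big](s)=\lambda\int_0^\lambda\frac{dq}q\,e^{-(\lambda-q)(s+b\lambda/q)},\qquad \sum_kl_k(-y)e^{-w(s_k+y)}=\mathbb P(S(y)>w).$$
The first identity follows from $(b+x)^{-1}=\int_0^\infty e^{-r(b+x)}dr$ with $r=\lambda(\lambda-q)/q$. The second is the tail of a sum of independent exponentials. With $a=\mu/\lambda^2$, $b=\nu/\lambda^2$ and (2.3), the sum over $k$ equals $\lambda^2e^{(\nu-\mu)/\lambda}K^c(\mu,\nu)$, where
$$K^c(\mu,\nu)=\int_0^\lambda\frac{dq}q\int_0^\infty dy\;e^{-\nu/q-qy}I_0(2\sqrt{\mu y})\;\mathbb P\big(S(y)>\lambda-q\big).$$
Since $\int_0^\infty e^{-qy}I_0(2\sqrt{\mu y})\,dy=e^{\mu/q}/q$, we have $K+K^c=e^{(\mu-\nu)/\lambda}/(\nu-\mu)$. This proves (a).

The same argument with the Vandermonde determinant of $n+1$ points gives $\mathbb E\prod_k(x_k+a)=\mathcal P^{-1}[\prod_k(s_k-\cdot)](-a)$. By (2.3) this is (b).

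For (c), note that the formula in terms of $K^c$ holds for all $\mu$. Taking $m=1$ and differentiating at $\mu=\nu$ gives
$$\mathbb E\operatorname{Tr}(\lambda^2X^\dagger X+\nu)^{-1}=K^c(\nu,\nu).$$
We subtract this from the same identity for $B=0$, where $S$ becomes $S_0\ge S$, and integrate over $\nu>0$. The integrand is non-negative and $\int_0^\infty e^{-\nu/q}I_0(2\sqrt{\nu y})\,d\nu=qe^{qy}$. Therefore
$$\Phi(B)-\Phi(0)=\int_0^\infty\mathbb E\big[\min(S_0,\lambda)-\min(S,\lambda)\big]dy .$$
The maximum in (2.2) equals $\lim_{Y\to\infty}\big[\sum_jE_j\log Y-\int_0^Y\min(S,\lambda)\,dy\big]$. So the right-hand side of (2.2) has the same increment. At $B=0$ the two sides are $\sum_{k=1}^n\psi(k)-n\log\lambda$ and $n\psi(n+1)-n-n\log\lambda$, and these agree. ∎

## 3 The Unperturbed Matrix: An Oscillator in Disguise

Our goal is to show that the small singular values of the shifted ensemble are those of the annihilation operator.

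**Definition 3.1.** Let $T_N$ be deterministic and tridiagonal, and put $A=T_N-\zeta_N$ and $A^0=\mathsf a_N-\zeta_N$. The sequence is *admissible* if $\limsup|\zeta_N|^2/N<1$ and, for some $c>0$ and all large $N$,
$$\|A-A^0\|\le\log N,\qquad\|\mathcal G_A(1)-\mathcal G_{A^0}(1)\|_2\le N^{-c}.$$

By (1.1) and the resolvent identity, the second bound persists, up to a constant, for all $\eta\ge1$ and under bounded shifts of $\zeta_N$. The limits below are therefore uniform in such shifts. We write $Av_j=\sqrt{s_j}\,u_j$ for the singular vectors.

**Lemma 3.2.** *For an admissible sequence, large $N$ and a suitable choice of phases, the following hold.*

*(a) $s_j\ge j/2$ for all $j$. For fixed $j\ge1$ and $k\ge0$, $s_k\to k$ and $u_j^\dagger v_k\to\delta_{j,k+1}$.*

*(b) For fixed $y>0$, $\operatorname{Tr}R(y)=\log(N-|\zeta_N|^2)-\psi(y)+o(1)$.*

*(c) For $1\le y=o(N)$, $y\operatorname{Tr}R\widetilde R\to1$ and $\eta\operatorname{Tr}AR^2\to0$. If also $y\to\infty$, then $y\operatorname{Tr}R^2\to1$.*

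*(d) For bounded $z$ there is a unit vector $\omega_z$ with $\|\omega_z^\dagger(A-z)\|+|\omega_z^\dagger v_k|\le e^{-cN}$ for each fixed $k$.*

*Proof.* We begin with $A=A^0$ and put $\alpha=|\zeta_N|^2$. On $\ell^2(\mathbb N_0)$ let $\phi_0$ be the normalised coherent state at $\zeta_N$. The vectors $\phi_j=(\mathsf a^\dagger-\bar\zeta_N)^j\phi_0/\sqrt{j!}$ form an orthonormal basis with $(\mathsf a-\zeta_N)\phi_j=\sqrt j\,\phi_{j-1}$. As $A^0$ is a restriction of $\mathsf a-\zeta_N$, the min-max principle gives $s_j\ge j$.

The entries of $\sum_jw^j\phi_j/\sqrt{j!}$ have squared moduli equal to $e^{|w|^2}$ times the Poisson weights of mean $|\zeta_N+w|^2$. By Cauchy's estimate on $|w|=\sqrt j$, the mass of $\phi_j$ on $[N-1,\infty)$ is $O(e^{-cN})$ for $j\le\varepsilon N$, if $\varepsilon$ is small. The truncated $\phi_j$ are thus approximate eigenvectors of $A^{0\dagger}A^0$. Together with $s_j\ge j$ this gives
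$$s_j=j,\qquad v_j=\phi_j,\qquad u_{j+1}=\phi_j\qquad(j<\varepsilon N),$$
up to errors $O(e^{-cN})$. This proves (a).

It also proves (c). For the first limit use $\sum_{k\ge0}y/((k+y)(k+1+y))=1$. In all three traces the indices $j\ge\varepsilon N$ contribute $O(\sqrt{y/N})$.

The polynomials $p_n(y)=p_{\mathsf a_n-\zeta_N}(y)$ satisfy $p_{n+1}=(y+n+\alpha)p_n-\alpha np_{n-1}$. Integration by parts shows that the solution is $p_n(y)=\mathbb E(\alpha+\Gamma_y)^n$, where $\Gamma_y$ is a Gamma variable of shape $y$. Hence
$$\operatorname{Tr}R(1)=\frac{p_N'(1)}{p_N(1)}=\gamma+\mathbb E\big[\log(\Gamma_{N+1}-\alpha)\,\big|\,\Gamma_{N+1}>\alpha\big].$$
This gives (b) for $y=1$. Other values of $y$ follow from (a) by dominated convergence.

For general $A$ we have $s_j(A)/s_j(A^0)\to1$ uniformly in $j\ge1$. Indeed, Weyl's inequality can be applied to $\mathcal G$ if $s_j(A^0)\le\log^4N$, and to $A$ otherwise. The singular vectors converge because $R$ and $AR$ are blocks of $\mathcal G$. Finally, $\operatorname{Tr}R(1)=\frac12\|\mathcal G(1)\|_2^2$ and the traces in (c) are quadratic in $\mathcal G$, so they change by $O(N^{-c}\sqrt{\log N})$.

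For (d), let $I=[(1-2\varepsilon)N,N)$. For small $\varepsilon$, the ratio of $|\zeta_N|+3\log N$ to $\sqrt k-\log N$ stays below a constant less than $1$ on $I$. We solve $\omega^\dagger(A-z)=0$ column by column, downwards from $\omega_{N-1}=1$. The solution decays geometrically. Cutting it off at $(1-\varepsilon)N$ and normalising gives $\omega_z$.

The compression of $A^\dagger A-s_k$ to $I$ is a band matrix with spectrum in $[cN,CN]$. By a Neumann series, the entries of its inverse decay exponentially away from the diagonal. The eigenvalue equation then shows that $v_k$ is $O(e^{-cN})$ on the support of $\omega_z$. ∎

**Lemma 3.3.** *Fix $\beta$ and let $|\zeta_N|^2/N$ stay in a compact subset of $(0,1)$. After a diagonal unitary conjugation, $\sqrt{2/\beta}\,\widetilde T_N$ satisfies the bounds of Definition 3.1 with $c=1/20$, with probability tending to one.*

*Proof.* We conjugate so that the entries $(k-1,k)$ become positive. Then $V=A-A^0$ is tridiagonal, with independent, uniformly sub-Gaussian entries. So $\|V\|\le\log N$ with high probability. The mean of $V$ is $O(k^{-1/2})$ at $(k-1,k)$ and zero elsewhere. With $R,\widetilde R$ taken for $A^0$ at $y=1$, two applications of the resolvent identity give
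$$\|\mathcal G_A-\mathcal G_{A^0}\|_2\le2(1+\|V\|)\,\|\widetilde R^{1/2}VR^{1/2}\|_2 .$$

We claim that $R_{ll}\le CN^{-1/2}$ for all $l$. Let $g=A^0f$, so that $g_k=\sqrt{k+1}f_{k+1}-\zeta_Nf_k$. Iterate this relation $i\le\sqrt\alpha$ times, upwards if $l\le\alpha$ and downwards otherwise. This gives $|f_l|\le C|f_{l\pm i}|+C\alpha^{-1/4}\|g\|$. Averaging over $i$ yields $|f_l|^2\le C\alpha^{-1/2}f^\dagger R^{-1}f$, which is the claim.

The centred part of $V$ therefore contributes at most $CN^{-1/2}\operatorname{Tr}\widetilde R$ to $\mathbb E\|\widetilde R^{1/2}VR^{1/2}\|_2^2$. In the mean of $V$, the entries with $k\le N^{1/6}$ contribute $O(N^{-1/6})$ to the norm. The others contribute $O(N^{-1/12})\|R^{1/2}\|_4^2=O(N^{-1/12})$. ∎

The law of $G$ is unitarily invariant. It is therefore enough to study $A+\sigma G$ for deterministic admissible sequences, which we do from now on.

## 4 The Critical Window

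In this section $t_N\to t\in(-\infty,\infty]$ and $\log\lambda=o(N)$. The idea is that the spectral parameter only needs to act on finitely many singular vectors. We define
$$P_m=\Big(\sum_{j<m}u_ju_j^\dagger\Big)\Big(\sum_{k<m}v_kv_k^\dagger\Big),\qquad A_{z,w}=A-z+wz(1-P_m).$$
Thus $A_{z,0}=A-z$ and $A_{z,1}=A-zP_m$. We write $o_*(1)$ for a quantity that tends to zero, locally uniformly in $(z,w)$, as first $N\to\infty$ and then $m\to\infty$.

### 4.1 Truncation of the Spectral Parameter

**Lemma 4.1.** *There are constants $c_N$ such that $\Phi(A_{z,w})=\log p_{A_{z,w}}(1)+c_N+o_*(1)$. Moreover,*
$$\partial_w\bar\partial_w\log p_{A_{z,w}}(1)=o_*(1),\qquad \partial_z\bar\partial_z\log p_{A_{z,w}}(1)=O(1).$$

*Proof.* At $y=1$, Lemma 3.2(a) and Hölder's inequality give
$$\|\mathcal G_A\|_3\le C,\qquad\|\widetilde R^{1/2}(1-P_m)R^{1/2}\|_{3/2}\le Cm^{-1/6}.\tag{4.1}$$
For a holomorphic family $B$ one has $\partial\bar\partial\log p_B(1)=\|\widetilde R^{1/2}(\partial B)R^{1/2}\|_2^2$. With (1.1) and (4.1), this proves the two derivative bounds.

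In the same way, $\|\mathcal G_{A_{z,w}}-\mathcal G_{A-z}\|_{3/2}=o_*(1)$. Hence $B=A_{z,w}$ satisfies
$$s_j+1\ge c(j+1),\qquad s_j=j+o_*(1)\ \text{ for fixed }j,\qquad\operatorname{Tr}R(1)=\lambda-t_N+\gamma+o_*(1).\tag{4.2}$$

We also need $\lambda s_0(A_{z,w})\to0$. By Lemma 3.2(d) and the gap $s_1(A)\ge1/2$, the vector $u_0$ equals $\omega_0$ up to a phase and an error $O(e^{-cN})$. So $u_0^\dagger v_k=O(e^{-cN})$. For $j\ge1$, $\sqrt{s_j}\,\omega_z^\dagger u_j=\omega_z^\dagger Av_j=O(e^{-cN})$. Thus $\omega_z^\dagger P_m$ is exponentially small, and so is $\omega_{z(1-w)}^\dagger A_{z,w}$.

Equation (2.2) can be rewritten as
$$\Phi(B)-\log p_B(1)=\int_1^\infty\mathbb E(S-\lambda)_+\,dy-\int_0^1\mathbb E\min(S,\lambda)\,dy.\tag{4.3}$$
Replacing $s_0$ by $0$ changes the first integral by at most $s_0$. By concavity of $\min(\cdot,\lambda)$, it changes the second by at most
$$\int_0^\infty\mathbb E\Big[\min\Big(\frac{E_0}y,\lambda\Big)-\min\Big(\frac{E_0}{s_0+y},\lambda\Big)\Big]dy\le\lambda s_0 .$$
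After this replacement, (4.2) shows that $S(y)$ differs by $o_*(1)$ in $L^2$, uniformly for bounded $y$, from
$$\lambda-t_N+\gamma+\sum_{j\ge0}\Big(\frac{E_j}{j+y}-\frac1{j+1}\Big).$$
This variable does not depend on $z$, $w$ or $m$.

It remains to treat large $y$. Beyond a fixed value we have $\mathbb ES\le\lambda-1$, and also $\sum_j(s_j+y)^{-2}\le C/y$. Hence $\mathbb E(S-\lambda)_+\le\mathbb Ee^{\sqrt y(S-\lambda)}\le Ce^{-\sqrt y}$, so the tail of (4.3) is uniformly small. ∎

The next lemma turns information on a mean value into information on the random zeros.

**Lemma 4.2.** *Let $F(z,w)$ be a random polynomial, and suppose that $\ell=\log|F|^2$ has $\mathbb E|\ell|$ locally bounded. Let $\Omega$ be a disc and $0<\varepsilon\le1$. Assume that on $\Omega\times\{|w|<3\}$*
$$|\mathbb E\ell-\Phi_0|\le\varepsilon,\qquad|\partial_w\bar\partial_w\Phi_0|\le\varepsilon,\qquad|\partial_z\bar\partial_z\Phi_0|\le C_0$$
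*for some smooth $\Phi_0$. For real $\varphi\in C_c^\infty(\Omega)$ put $f(w)=\sum_{z:F(z,w)=0}\varphi(z)$. Then $\mathbb E|f(0)-f(1)|\le C\sqrt\varepsilon$, where $C$ depends only on $\varphi$, $\Omega$ and $C_0$.*

*Proof.* We have $f(w)=\pi^{-1}\int\partial\bar\partial\varphi\;\ell(z,w)\,d^2z$. Let $\chi$ be a smooth radial probability density supported in $|w|<1$, and let $*$ denote convolution in $w$. By subharmonicity, $\ell*\chi\ge\ell$. For $w=0,1$ this gives
$$\mathbb E|f*\chi-f|(w)\le C\int_\Omega\mathbb E(\ell*\chi-\ell)(z,w)\,d^2z\le C\varepsilon .$$
Next, $\partial_w(f*\chi)=-\pi^{-1}\int\partial\varphi\;(\partial_w\bar\partial_z\ell)*\chi\;d^2z$. As $\ell$ is plurisubharmonic, its complex Hessian is a positive semi-definite matrix of measures. Hence
$$|\partial_w\bar\partial_z\ell|\le\varepsilon^{1/2}\,\partial_z\bar\partial_z\ell+\varepsilon^{-1/2}\,\partial_w\bar\partial_w\ell .$$
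Testing against a smooth cut-off shows that the two measures on the right have mean mass $O(1)$ and $O(\varepsilon)$ on compact sets. So $\mathbb E|\nabla(f*\chi)|\le C\sqrt\varepsilon$ on $[0,1]$, and we integrate along this segment. ∎

We apply this to $F=\det(A_{z,w}+\sigma G)$. Let $\Xi^{(N,m)}$ be the zero set of $\det(A-zP_m+\sigma G)$. For every $\varphi\in C_c^\infty(\mathbb C)$ we obtain
$$\mathbb E\big|\Xi^{(N)}(\varphi)-\Xi^{(N,m)}(\varphi)\big|=o_*(1).\tag{4.4}$$

### 4.2 The Effective Noise

We pass to the singular bases of $A$ and split the indices into $j<m$ and $j\ge m$. By the Schur complement, $\Xi^{(N,m)}$ is the zero set of
$$\det\big[\sqrt{s_j}\,\delta_{jk}-z\,u_j^\dagger v_k+W_{jk}\big]_{j,k<m},\qquad W=\sigma G_{11}-\sigma^2G_{12}Y^{-1}G_{21},\tag{4.5}$$
where $Y=\operatorname{diag}(\sqrt{s_j})_{j\ge m}+\sigma G_{22}$.

The law of $W$ is invariant under unitary multiplication from either side. Given $Y$, its diagonal entries are independent. If $\Theta^\dagger\Theta$ has eigenvalues $\nu_i$, Gaussian integration therefore gives
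$$\mathbb E\,e^{2i\operatorname{Re}\operatorname{Tr}\Theta^\dagger W}=\mathbb E\prod_{i=1}^m\frac{\mathcal D(0)}{\mathcal D(\nu_i)},\tag{4.6}$$
with $\mathcal D$ and $S$ now taken for the block $Y$.

A comparison of Laplace transforms shows that $\log n-\sum_{j=m}^nE_j/(j+y)\to\log\Gamma_{m+y}$ in distribution. By Lemma 3.2 it follows that
$$\lambda-S(y)-t_N\to\log\Gamma_{m+y}\tag{4.7}$$
in distribution, locally uniformly in $y\ge0$.

**I. Finite $t$.** By dominated convergence, the kernel (2.1) converges to
$$K_{m,t}(\mu,\nu)=\int_0^\infty\frac{dq}q\int_0^\infty dy\;e^{-\nu/q-qy}I_0(2\sqrt{\mu y})\;\mathbb P(t+\log\Gamma_{m+y}\ge q),$$
locally uniformly in $|\mu|<\nu$. The expectation in Theorem 2.1(a) is entire in the $\mu_i$. Averaging over circles of distinct small radii shows that (4.6) converges whenever the $\nu_i$ are distinct and positive.

For a single entry of $W$, the limiting characteristic function is $\nu K_{m,t}(0,\nu)$. This is the probability that $t+\log\Gamma_{m+y}\ge q$ when $q=\nu/E_1$ and $y=E_2/q$. It tends to $1$ as $\nu\to0$, so $W$ is tight and converges to a matrix $W_{m,t}$. It tends to $0$ as $\nu\to\infty$, so $(W_{m,t})_{00}\ne0$ almost surely.

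Hence (4.5) converges in distribution to
$$\det\big[\sqrt j\,\delta_{jk}-z\,\delta_{j,k+1}+(W_{m,t})_{jk}\big]_{j,k<m}.\tag{4.8}$$
This polynomial is almost surely non-zero. To see this, set $z=0$ and multiply $W_{m,t}$ by a uniform phase, which preserves its law. The term linear in this phase has the coefficient $\sqrt{(m-1)!}\,(W_{m,t})_{00}\neq0$. By Hurwitz's theorem, $\Xi^{(N,m)}$ converges to the zeros of (4.8).

**II. $t=+\infty$.** We rescale $q\to t_Nq$ and $y\to y/t_N$ in (2.1). By (4.7), the probability tends to the indicator of $q<1$. Thus $t_NK(t_N\mu,t_N\nu)\to e^{\mu-\nu}/(\nu-\mu)$, and (4.6) shows that $\sqrt{t_N}\,W$ converges to a Ginibre matrix.

The deterministic part of row $0$ in (4.5) is $O(e^{-cN})$. After multiplying this row by $\sqrt{t_N}=e^{o(N)}$, the determinant converges to
$$\sqrt{(m-1)!}\;\sum_{k<m}g_k\frac{z^k}{\sqrt{k!}}.$$

In both cases $\Xi^{(N,m)}(\varphi)$ is bounded by $m\|\varphi\|_\infty$ and converges in distribution. By (4.4), $\Xi^{(N)}(\varphi)$ is then a Cauchy sequence in the Wasserstein distance $W_1$. Hence $\Xi^{(N)}$ converges, together with its mean, to a point process $\Xi_t$.

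For finite $t$, this process is the limit of the zeros of (4.8) as $m\to\infty$, so it depends only on $t$. For $t=+\infty$ it is the GAF zero set. Finally, Lemmas 4.1 and 3.2(c) give
$$\mathbb E\,\Xi^{(N)}(\varphi)=\frac1\pi\int\partial\bar\partial\varphi\;\Phi(A-z)\,d^2z\longrightarrow\frac1\pi\int\varphi\,d^2z .$$

## 5 Fluctuations of the Potential

We now prove Theorem 1.2. By Section 4 we may take $A=\mathsf a_N$ and $\lambda=t+\log N$. We switch on the noise as a Brownian motion and follow traces of inverses along the flow, a technique familiar from [CES].

Below, $|z|,|w|\le L$ and $N$ is large depending on $L$. All constants depend only on $t$. We put $\ell(z)=\log|\det(A-z+\sigma G)|^2$.

### 5.1 The Setup

Fix $m\ge1$ with $\theta:=t+\psi(m)>3$. Let $U_z,V_z$ be the isometries formed by the singular vectors of $A-z$ with index $j\ge m$, and put $D_z=U_z^\dagger(A-z)V_z$.

Let $\mathcal B_s$, $0\le s\le\lambda$, be a complex matrix Brownian motion whose entries have variance $s$, with $\mathcal B_\lambda/\lambda=\sigma G$. We define
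$$Y_z(s)=\lambda D_z+U_z^\dagger\mathcal B_sV_z,\qquad Z_z=V_zY_z^{-1}U_z^\dagger,\qquad q_p=\operatorname{Tr}(Z_zZ_z^\dagger)^p,\qquad r(s)=\lambda+\theta-s .$$
By Lemma 3.2, $1/q_1(0)=r(0)+o(1)$ and $r(0)^4q_2(0)\le2$.

Inversion is holomorphic, so $dZ_z=-Z_z\,d\mathcal B\,Z_z$. By Itô's formula, $q_1$ and $q_2$ have drifts $q_1^2$ and $4q_1q_2$. Their quadratic variations are $2q_3\,ds$ and $8q_5\,ds$.

Let $\tau_z$ be the first time at which $|1/q_1-r|\ge1$ or $r^4q_2\ge6$, and let $\tau_z=\lambda$ if there is no such time. We use $q_p\le q_2^{p/2}$ for $p\ge2$. Before $\tau_z$, both $1/q_1-r$ and $\log(r^4q_2)$ then have quadratic variation at most $Cr^{-2}ds$. The drift of the first is $O(r^{-3})$, and the drift of the second is at most $Cr^{-2}$. Doob's inequality gives $\mathbb P(r(\tau_z)\ge x)\le C/x$, and so
$$\mathbb E\log r(\tau_z)\le C.\tag{5.1}$$

We introduce the martingale
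$$\mathcal M_z(s)=\log\Big|\frac{\det Y_z(s\wedge\tau_z)}{\det Y_z(0)}\Big|^2=2\operatorname{Re}\int_0^{s\wedge\tau_z}\operatorname{Tr}Z_z\,d\mathcal B .$$

**Lemma 5.1.** *The remainder $\mathcal E_z=\ell(z)-\log|\det D_z|^2-\mathcal M_z(\lambda)$ satisfies $\mathbb E|\mathcal E_z|\le C$.*

*Proof.* We use the Schur complement (4.5) for $A-z$. Here it reads $W=\sigma G_{11}-G_{12}Y^{-1}G_{21}$ with $Y=Y_z(\lambda)$, and the three Gaussian blocks are independent of the path $Y_z$. By the Cauchy–Binet formula, every minor of $G_{12}Y^{-1}G_{21}$ has conditional second moment at most $C\det(1+(Y^\dagger Y)^{-1})$. Averaging over these blocks therefore bounds $e^{\mathcal E_z}$ by
$$C\,\frac{\det(Y^\dagger Y+1)}{|\det Y_z(\tau_z)|^2}.$$
Now condition on the path of $Y_z$ up to $\tau_z$ and put $\delta=\lambda-\tau_z$. At that time $1/q_1-\delta\ge\theta-1>2$. By Theorem 2.1(b), the conditional mean of $e^{\mathcal E_z}$ is at most
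$$C\,\mathbb E_g\,e^{q_1|1+\sqrt\delta g|^2}=\frac C{1-\delta q_1}\exp\Big(\frac{q_1}{1-\delta q_1}\Big)\le C\,r(\tau_z).$$
Jensen's inequality and (5.1) give $\mathbb E(\mathcal E_z)_+\le C$. On the other hand, the choice $y=1$ in (2.2) gives
$$\mathbb E\,\mathcal E_z\ge\sum_{j\ge m}\log(1+1/s_j)-\lambda\ge-C.\qquad∎$$

### 5.2 The Covariance

**Lemma 5.2.** *We have $\mathbb E\big|\langle\mathcal M_z,\mathcal M_w\rangle_\lambda-2\log\lambda+2\log\log(e+|z-w|)\big|\le C$.*

*Proof.* Let $h=\operatorname{Tr}Z_zZ_w^\dagger$ and $\tau=\tau_z\wedge\tau_w$. The bracket equals $2\operatorname{Re}\int_0^\tau h\,ds$. We define $\kappa$ by $1/h(0)=r(0)+\kappa$ and claim that
$$\kappa=\log(1+|z-w|^2)+O(1),\qquad\operatorname{Re}\kappa\ge-o(1).\tag{5.2}$$

Put $Q_z=V_zD_z^{-1}U_z^\dagger$, so that $\|Q_z\|_2^2=\lambda-\theta+o(1)$. It suffices to prove (5.2) for $\operatorname{Tr}Q_z(Q_z-Q_w)^\dagger$. The bound on the real part is the Cauchy–Schwarz inequality.

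For the first bound, note that $Q_z$ differs from $R(1)(A-z)^\dagger$ by $O(1)$ in trace norm. After this replacement, the resolvent identity turns the trace into a sum of traces of three blocks of $\mathcal G$. By the proof of Lemma 3.2, the blocks $R$ and $R(A-z)^\dagger$ converge in $\|\cdot\|_{3/2}$ and $\|\cdot\|_3$ respectively, and $\widetilde R$ converges strongly. So the trace converges to its analogue for $\mathsf a$ on $\ell^2$.

There, again at a cost $O(1)$, we use the right inverse
$$Q_z=(\mathsf a-z)^\dagger\big[(\mathsf a-z)(\mathsf a-z)^\dagger\big]^{-1}.$$
Differentiation gives $\partial Q_z=Q_z^2$ and $\bar\partial Q_z=-\Pi_z$, where $\Pi_z$ projects onto the coherent state at $z$. Translations and rotations of $\mathsf a$ are unitarily implemented. Hence $\operatorname{Tr}Q_z(Q_z-Q_w)^\dagger=k(x)$ depends only on $x=|z-w|^2$. Applying $-\bar\partial_z\partial_w$ yields
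$$(xk')'=\operatorname{Tr}\Pi_z\Pi_w=e^{-x}.$$
Thus $k(x)=\int_0^x(1-e^{-u})\,du/u$, which proves (5.2).

By Itô's formula, $dh=h^2ds+dM$. Before $\tau$, the martingale $M$ has variance at most
$$C\big(\|Z_zZ_w^\dagger Z_z\|_2^2+\|Z_wZ_z^\dagger Z_w\|_2^2\big)ds\le Cr^{-6}ds .$$
Without $M$ the solution is $h_*=1/(r+\kappa)$. Both $|h|$ and $|h_*|$ are at most $1/(r-1)$. Therefore $f(s)=\mathbb E|h-h_*|^2(s\wedge\tau)$ satisfies
$$f'\le\frac4{r-1}f+Cr^{-6},\qquad f(0)=0,$$
and Gronwall's inequality gives $f\le Cr^{-5}$. Hence $\mathbb E\int_0^\tau|h-h_*|\,ds\le C$. By (5.1), also $\mathbb E\int_\tau^\lambda|h_*|\,ds\le C$. Finally,
$$\operatorname{Re}\int_0^\lambda h_*\,ds=\log\lambda-\log|\theta+\kappa|+o(1),$$
and (5.2) completes the proof. ∎

*Proof of Theorem 1.2.* Let $\oint$ denote the average over $|z|=L$. By Jensen's formula, the finite-$N$ version of $J_L$ is $J_L^{(N)}=\oint\ell(z)-\ell(0)$. It converges in distribution to $J_L$, since $\Xi_t$ almost surely has no point at $0$. Its mean tends to $L^2$ by Lemmas 4.1 and 3.2(c).

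By Lemma 5.1, $J_L^{(N)}-L^2$ differs by $O(1)$ in $L^1$ from the final value of the continuous martingale $\oint\mathcal M_z-\mathcal M_0$. By Lemma 5.2, the quadratic variation of this martingale is, up to $O(1)$ in $L^1$,
$$4\log\log(e+L)-2\oint\!\oint\log\log(e+|z-w|)=2\log\log L+O(1).$$
The terms $\log\lambda$ have cancelled. We let $L\to\infty$ with $N=N(L)$ growing fast enough, and apply the central limit theorem for continuous martingales. ∎

## 6 The Ginibre End of the Window

Here $\lambda\to\infty$ and $t_N\to-\infty$, possibly very slowly. We follow the strategy of [MO], with error bounds that need no rate.

### 6.1 The Setup

Fix $k$, and define $y=\eta^2$ by $\operatorname{Tr}R_A(y)=\lambda$. By Lemma 3.2(b), $y\to\infty$. Moreover $y\le N/\lambda=o(N)$.

Let $B$ be a compression of $A-z$ to a subspace of codimension at most $k$, with $z$ bounded. Interlacing and (1.1) give $s_j(B)+1\ge c(j+1)$. Thus $\operatorname{Tr}R(x)^p\le C_px^{1-p}$ for $x\ge1$ and $p>1$. Uniformly in $B$ we also have
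$$y\operatorname{Tr}R^2\to1,\qquad y\operatorname{Tr}R\widetilde R\to1,\qquad\eta\operatorname{Tr}BR^2\to0,\qquad\eta(\operatorname{Tr}R-\lambda)\to0.\tag{6.1}$$
Indeed, for $B=A$ this is Lemma 3.2(c). A bounded shift changes the first three quantities by $O(\|\mathcal G\|_3^3)=O(1/\eta)$. The $\bar z$-derivative of the fourth is the third. Finally, a compression is a perturbation of bounded rank, so it changes $\mathcal G$ by $O(1/\eta)$ in trace norm.

We use two known identities.

**The partial Schur decomposition.** Put $A_0=A$. Given $A_{j-1}$, let $\xi_j$ be a centred complex Gaussian vector with covariance $R_{A_{j-1}-z_j}(y)$, and let $f_j$ be the density of $\|\xi_j\|^2$. Condition on $\|\xi_j\|^2=\lambda$, and let $A_j$ be the compression of $A_{j-1}$ to $\xi_j^\perp$. Write $p_j(z)=p_{A_j-z}(y)$. In these terms, [MO, Corollary 4.2 and (5.6)] gives the $k$-point function as
$$\rho_k(z_1,\dots,z_k)=|\Delta(z)|^2\;\mathbb E\Big[F_k\prod_{j=1}^k\frac{\lambda e^{\lambda y}f_j(\lambda)}{\pi\,p_{j-1}(z_j)}\Big],\tag{6.2}$$
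where $F_k=\mathbb E_G\prod_j|\det(A_k-z_j+\sigma G)|^2$.

**The duality for characteristic polynomials.** Let $B=A_k$ and $Z=\operatorname{diag}(z_j)$. Grassmann integration gives [G, MO]
$$F_k=\Big(\frac\lambda\pi\Big)^{k^2}\int_{\mathbb C^{k\times k}}e^{-\lambda\operatorname{Tr}QQ^\dagger}\det\begin{pmatrix}Q\otimes1&Z\otimes1-1\otimes B\\1\otimes B^\dagger-Z^\dagger\otimes1&Q^\dagger\otimes1\end{pmatrix}dQ.\tag{6.3}$$

### 6.2 Asymptotics

**Lemma 6.1.** *Uniformly in $A_k$ and in bounded $z_j$,*
$$F_k=(1+o(1))\,(2\pi)^{k/2}(\lambda\eta)^{k^2}\,\frac{\det[e^{z_i\bar z_j}]}{|\Delta(z)|^2}\prod_je^{-\lambda y-|z_j|^2}p_k(z_j).$$

*Proof.* Write $Q=U_1\operatorname{diag}(\eta_i)U_2^\dagger$, $\eta_i=\eta+x_i$ and $Z_a=U_a^\dagger ZU_a$. In (6.3) we may then replace $Q$, $Z$ and $Z^\dagger$ by $\operatorname{diag}(\eta_i)$, $Z_1$ and $Z_2^\dagger$. Put
$$\phi(u)=\log p_B(u)-\lambda u,\qquad h(z)=-z\operatorname{Tr}RB^\dagger-\tfrac12z^2\operatorname{Tr}(RB^\dagger)^2 .$$

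For bounded $x$, we expand the logarithm of the determinant to second order around $x=0$, $Z=0$. The remainder is $O(\|\mathcal G\|_3^3)=o(1)$. The terms containing both $x$ and $Z_a$ carry the factor $\eta\operatorname{Tr}BR^2$ or its conjugate. By (6.1), the integrand equals
$$\exp\Big(k\phi(y)+2\operatorname{Re}\sum_jh(z_j)-2|x|^2+\operatorname{Tr}Z_1Z_2^\dagger+o(1)\Big).\tag{6.4}$$
The case $k=1$, $x=0$ of this expansion also gives
$$p_k(z)=p_B(y)\exp\big(2\operatorname{Re}h(z)+|z|^2+o(1)\big).$$

For general $x$ we expand around $\eta_i'=\max(\eta_i,1)$, $Z=0$. We use the bound [S, Theorem 9.2]
$$|\det(1+T)|\le\exp\big(\operatorname{Re}\operatorname{Tr}(T-\tfrac12T^2)+C\|T\|_3^3\big),$$
in which $\|T\|_3=O(1)$. There are three kinds of terms.

- The terms in $\eta_i-\eta_i'$ alone, combined with the Gaussian weight, give $(\operatorname{Tr}R(1)-\lambda)(\eta_i^2-\eta_i'^2)+O(1)$. This is at most $C$, because $\operatorname{Tr}R(1)\ge\lambda$.
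- The terms in $Z_1$ alone or $Z_2^\dagger$ alone differ from those in (6.4) by $O(|x|)$. This is because $\|\partial_\eta(RB^\dagger)\|_1\le2\eta\operatorname{Tr}R^{3/2}\le C$ for all $\eta\ge1$.
- All mixed terms are $O(1)$.

Furthermore, $\phi$ is concave, $\phi'(y)=o(1/\eta)$, and $\phi''\le-c/y$ on $(0,2y]$. This gives $\phi(\eta_i'^2)\le\phi(y)+C-cx_i^2$. So the modulus of the integrand is at most
$$\exp\Big(k\phi(y)+2\operatorname{Re}\sum_jh(z_j)+C-c|x|^2\Big),$$
and dominated convergence applies.

The squared singular values of $Q$ carry the weight $\lambda^{k^2}\Delta(\eta_i^2)^2/\prod_{j=1}^kj!\,(j-1)!$. The lemma now follows from Mehta's integral and the Harish-Chandra–Itzykson–Zuber integral,
$$\int\Delta(x)^2e^{-2|x|^2}dx=2^{-k^2}(2\pi)^{k/2}\prod_{j\le k}j!,\qquad\int e^{\operatorname{Tr}ZUZ^\dagger U^\dagger}dU=\frac{\det[e^{z_i\bar z_j}]}{|\Delta(z)|^2}\prod_{j<k}j!.\qquad∎$$

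**Lemma 6.2.** *Uniformly in $A_{j-1}$, $f_j(\lambda)=(1+o(1))\,\eta/\sqrt{2\pi}$. For bounded $z$, $\lambda^2y\,p_j(z)/p_{j-1}(z)\to1$ in every $L^p$, $p<\infty$.*

*Proof.* Before conditioning, $\|\xi_j\|^2$ is a sum of independent exponentials with means at most $1/y$. By (6.1), its mean is $\lambda+o(1/\eta)$ and its variance is $(1+o(1))/y$. So it is asymptotically normal. Its density is log-concave, and therefore converges locally uniformly. This proves the first claim.

Let $\Lambda$ be Hermitian with $\|\Lambda\|\le1$. Under the conditioned law,
$$\mathbb E\,e^{\eta\,\xi_j^\dagger\Lambda\xi_j}=\det(1-\eta\Lambda R)^{-1}\,\frac{\tilde f(\lambda)}{f_j(\lambda)},$$
where $\tilde f$ is the density for the covariance $(R^{-1}-\eta\Lambda)^{-1}\ge R/2$. A log-concave density is bounded by the inverse of its standard deviation [LV, Lemma 5.5], so $\tilde f\le C\eta$. The right-hand side is thus at most $Ce^{\eta\operatorname{Tr}\Lambda R}$. Applying this to $\pm\Lambda$ shows that $\xi_j^\dagger\Lambda\xi_j-\operatorname{Tr}\Lambda R=O(1/\eta)$ in every $L^p$.

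With $B=A_{j-1}-z_j$, Jacobi's identity for complementary minors gives
$$\lambda^2y\,\frac{p_j(z_j)}{p_{j-1}(z_j)}=(y\,\xi_j^\dagger R\xi_j)(y\,\xi_j^\dagger\widetilde R\xi_j)+|\eta\,\xi_j^\dagger BR\xi_j|^2 .$$
By (6.1) this tends to $1$ in every $L^p$. Finally, $\partial_z\log p_j$ is the trace of a block of $\mathcal G$. Hence $\partial_z\log(p_j/p_{j-1})=O(1/\eta)$, and $z_j$ can be replaced by any bounded $z$. ∎

*Proof of Theorem 1.1.* We insert both lemmas into (6.2). The product $\prod_jp_k(z_j)/p_{j-1}(z_j)$ consists of $k(k+1)/2$ ratios of the kind in Lemma 6.2, so all powers of $\lambda\eta$ cancel. Locally uniformly,
$$\rho_k(z_1,\dots,z_k)\to\pi^{-k}\det[e^{z_i\bar z_j}]\prod_je^{-|z_j|^2}.$$
These are the correlation functions of the Ginibre process, which is determined by its moments. Together with Section 4, this proves convergence to $\Xi_t$ for every admissible sequence and every $t\in[-\infty,\infty]$.

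Lemma 3.3 now gives parts 1 and 2. The choice $T_N=\mathsf a_N$, $\zeta_N=0$ gives part 4, and also invariance under rotations and reflections. Translation invariance holds because a bounded shift of $\zeta_N$ does not change $t$. The density was found in Section 4.

For continuity, let real numbers $t^{(n)}$ converge to $t\in[-\infty,\infty]$. Choose $N_n$ increasing fast enough that the ensemble of part 4 with parameter $t^{(n)}$ is within distance $1/n$ of $\Xi_{t^{(n)}}$ in law. This diagonal sequence converges to $\Xi_t$, and hence so does $\Xi_{t^{(n)}}$. ∎

## 7 Summary and Open Problems

We determined the local statistics of the Mezzadri–Taylor ensemble under small Gaussian noise, away from the origin and the edge and excluding exponentially small noise. The parameter $\beta$ only sets the unit of length. The statistics are decided by $t=\lim(\sigma^{-2}-\log(N-|\zeta|^2))$. As $t$ depends on the position, a single critical matrix shows a whole range of the processes $\Xi_t$, with larger $t$ closer to the edge.

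Several questions remain open.

- The family contains a continuum of different laws, since it is continuous and its ends differ. We have not proved that distinct finite values of $t$ always give distinct laws.
- Lemma 5.2 suggests that smooth linear statistics on the scale $L$ have variance of order $1/\log L$. The process would then resemble a two-dimensional Coulomb gas whose effective inverse temperature grows logarithmically with the scale. Our error terms are too large to prove this.
- We have no closed formula for the NN spacing distribution of $\Xi_t$. It would be interesting to compare it with class AII$^\dagger$, which served as a reference curve in [P].
- The origin, the edge and non-Gaussian noise are not covered by our results on $\widetilde T$.
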